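# The Price of Non-Convexity in Online Resource Allocation with Homogeneous Polynomial Procurement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation when the seller's procurement cost has an increasing gradient but is not convex, a case left open by Ray, Sadeghi, Ratliff and Fazel. Our costs are homogeneous polynomials in $D$ resources with non-negative coefficients. They are positive at every non-zero allocation and lie within a factor $\kappa$ of a convex function.

For quadratic costs, we show that the best deterministic competitive ratio over this class is $\Theta(\kappa\min\{\kappa,\log D\})$. The same holds for randomized algorithms when $D\ge\kappa^{110}$. The greedy primal-dual algorithm with a rescaled cost as its surrogate can lose a factor $\kappa^2$ with only two resources. We improve this to $O(\kappa\log D)$ with a new algorithm, for which we claim no running time bound, and we construct costs showing that the logarithm is necessary.

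For every fixed degree $\tau\ge2$ and unrestricted $D$, we show that the optimal ratio is $\Theta(\kappa^{\tau/(\tau-1)})$, even with randomization, and that the primal-dual algorithm attains it.

## 1 Introduction

A seller offers $D$ divisible resources to $T$ customers, who arrive one at a time. Customer $t$ reveals a concave payment function $v_t$ and is irrevocably given a bundle $x_t\in[0,1]^D$. At the end, the seller pays a known procurement cost $f$ for everything that was allocated. The benchmark is the offline optimum

$$P^\star=\max_{x_1,\dots,x_T\in[0,1]^D}\ \sum_{t=1}^Tv_t(x_t)-f\Big(\sum_{t=1}^Tx_t\Big).\tag{P}$$

We call an algorithm $\alpha$-competitive if it always earns at least $P^\star/\alpha$.

Blum et al. [BGMS11] and Huang and Kim [HK19] studied this problem for separable costs, and [CHK15, ABC+16] treated non-separable costs. Ray et al. [RSRF20] run a greedy primal-dual algorithm on a surrogate for $f$. For convex polynomials of degree $\tau$ with non-negative coefficients, they obtain the ratio $\tau^{\tau/(\tau-1)}$, which is optimal by [HK19].

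Their analysis assumes both that $\nabla f$ is increasing and that $f$ is convex. The first assumption says that procuring one resource never makes another one cheaper. The second does not follow from it. For $f(u)=u^\top Au$, the first asks that $A$ have non-negative entries, while the second asks that $A$ be positive semidefinite. Ray et al. close by proposing the study of costs that satisfy only the first.

We take up this question for homogeneous polynomials. We measure non-convexity by the *convexity gap* $\kappa(f)$, the least $\kappa$ such that $g\le f\le\kappa g$ on $\mathbb R_+^D$ for some convex $g$.

### 1.1 Contributions

All results concern homogeneous polynomial costs with non-negative coefficients that are positive at every non-zero allocation (Assumption 3.2).

- **Every quadratic cost.** The best deterministic ratio for a quadratic cost with gap $\kappa$ lies between $\kappa/2$ and $\min\{16\kappa^2,\,16e\kappa\ln(2D)\}$ (Theorems 4.2, 5.4 and 6.2). The gap therefore determines the ratio up to a factor $O(\log D)$. The logarithmic bound uses a new algorithm. The primal-dual algorithm with any multiple of $f$ as its surrogate can lose a factor $\kappa^2$ when $D=2$.

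- **A matching lower bound.** We construct quadratic costs with gap at most $\kappa$ on which every deterministic algorithm has ratio $\Omega(\kappa\min\{\kappa,\log D\})$. The bound also holds for randomized algorithms when $D\ge\kappa^{110}$ (Theorem 6.5 and Corollary 6.6). Thus the loss $\kappa^2$ is unavoidable for deterministic algorithms exactly when $D$ is at least exponential in $\kappa$.

- **Every degree.** With the surrogate of [RSRF20], the primal-dual algorithm is $(e\tau\kappa)^{\tau/(\tau-1)}$-competitive for degree $\tau$ (Theorem 4.2). For $\kappa\ge\tau$ and sufficiently large $D$, no randomized algorithm improves on $(\kappa/(3\tau))^{\tau/(\tau-1)}$ in the worst case (Theorem 6.7).

### 1.2 Organization

Sections 2 and 3 fix notation and assumptions. Section 4 analyzes the primal-dual algorithm without convexity, and Section 5 designs the improved algorithm for quadratic costs. Section 6 proves the lower bounds. Section 7 discusses related work.

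### 1.3 Motivating Example

**Interfering resources.** Suppose that two products are expensive to make together, for instance because they need incompatible configurations of one plant. For $K\ge1$, a simple model is

$$f(u)=u_1^2+u_2^2+2Ku_1u_2.\tag{1}$$

The gradient is increasing, but $f$ is convex only for $K=1$. We have $(u_1+u_2)^2\le f(u)\le\frac{K+1}2(u_1+u_2)^2$. Moreover, $f(1,0)=f(0,1)=1$ and $f(\frac12,\frac12)=\frac{K+1}2$. Hence $\kappa(f)=(K+1)/2$.

## 2 Preliminaries

We write $u\succeq w$ for coordinatewise inequality and $\mathbf 1$ for the all-ones vector. A function has an increasing gradient if $u\succeq w$ implies $\nabla f(u)\succeq\nabla f(w)$. Integrating along a segment then gives

$$\nabla f(u)^\top x\le f(u+x)-f(u)\le\nabla f(u+x)^\top x\qquad(u,x\succeq0).\tag{2}$$

The largest convex function below $f$ on $\mathbb R_+^D$ is $u\mapsto\inf\mathbb Ef(U)$, where $U$ ranges over finitely supported random vectors in $\mathbb R_+^D$ with mean $u$. Therefore $\kappa(f)$ is the least $\kappa$ such that

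$$f(\mathbb EU)\le\kappa\,\mathbb Ef(U)\quad\text{for every finitely supported }U\succeq0.\tag{3}$$

We also use Kakutani's theorem [Kak41]: a set-valued map from $[0,1]^D$ to itself with non-empty convex values and a closed graph has a fixed point.

## 3 Problem Statement

The assumptions on payments are those of [RSRF20].

**Assumption 3.1.** Each $v_t:\mathbb R_+^D\to\mathbb R_+$ is concave, differentiable and non-decreasing, and $v_t(0)=0$.

**Assumption 3.2.** We have $D\ge2$. The cost $f$ is a homogeneous polynomial of degree $\tau\ge2$ with non-negative coefficients, and $f(u)>0$ for every non-zero $u\succeq0$.

Such an $f$ is non-decreasing and has an increasing gradient. Its gap is finite, because $f(u)$ lies between two positive multiples of $(\mathbf 1^\top u)^\tau$. When $\tau=2$ we call $f$ *quadratic* and write $f(u)=u^\top Au$, where $A$ is symmetric with non-negative entries and a positive diagonal. Both assumptions are in force throughout.

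### 3.1 Performance Metric

An online algorithm knows $f$, but neither $T$ nor the future payment functions. Let ALG be its revenue minus its procurement cost.

**Definition 3.3.** An algorithm is $\alpha$-competitive if $\mathbb E[\mathrm{ALG}]\ge P^\star/\alpha$ for every fixed sequence of customers. We write $\alpha_{\rm det}(f)$ and $\alpha_{\rm rand}(f)$ for the infimum of such $\alpha$ over deterministic and randomized algorithms, respectively.

Our $\alpha$ is the reciprocal of the competitive ratio as defined in [RSRF20]. We place no limit on computation.

### 3.2 Primal-Dual Algorithm

For polynomials, Ray et al. use the surrogate $f_s(u)=f(\rho u)/\rho$ with $\rho=\tau^{1/(\tau-1)}$. In the homogeneous case this is $f_s=\tau f$. Their saddle-point step comes from a marginal optimization problem. We use the marginal form, which still makes sense without convexity.

> **Algorithm 1** ([RSRF20]). Set $u_0=0$. When $v_t$ arrives, allocate a maximizer $x_t$ of $v_t(x)-f_s(u_{t-1}+x)$ over $[0,1]^D$, and set $u_t=u_{t-1}+x_t$.

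## 4 Competitive Ratio Analysis for the Primal-Dual Algorithm

The proof of Theorem 4.1 in [RSRF20] carries over once convexity is replaced by (2) and the following inequality. Let $c_\tau=\tau\big(1+\frac1{\tau-1}\big)^{\tau-1}$, so that $c_2=4$ and $c_\tau\le e\tau$.

**Lemma 4.1.** If $\kappa=\kappa(f)$, then $y^\top\nabla f(u)\le c_\tau\kappa\,f(y)^{1/\tau}f(u)^{1-1/\tau}$ for all $u,y\succeq0$.

*Proof.* By homogeneity, assume $f(u)=f(y)=1$. For $\sigma>0$, (2) and (3) give

$$\sigma\,y^\top\nabla f(u)\le f(u+\sigma y)=(1+\sigma)^\tau f\Big(\frac{u+\sigma y}{1+\sigma}\Big)\le\kappa(1+\sigma)^\tau.$$

Take $\sigma=1/(\tau-1)$. ∎

**Theorem 4.2.** Algorithm 1 with $f_s=\tau f$ is $\alpha$-competitive for $\alpha=(c_\tau\kappa(f))^{\tau/(\tau-1)}$. For quadratic costs, $\alpha=16\kappa(f)^2$.

*Proof.* Let $\lambda_t=\tau\nabla f(u_t)$, $u=u_T$ and $V=\sum_tv_t(x_t)$. First-order optimality of $x_t$ and concavity of $v_t$ give

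$$v_t(y_t)\le v_t(x_t)+\lambda_t^\top(y_t-x_t)\qquad\text{for all }y_t\in[0,1]^D.$$

We have $\lambda_t\preceq\lambda_T$, and (2) gives $\sum_t\lambda_t^\top x_t\ge\tau f(u)$. So, with $y=\sum_ty_t$,

$$\sum_tv_t(y_t)\le V-\tau f(u)+\tau\,y^\top\nabla f(u).$$

Taking every $y_t=0$ shows that $V\ge\tau f(u)$. Now take the offline optimum. Lemma 4.1 and the identity $\max_{r\ge0}(\tau ar-r^\tau)=(\tau-1)a^{\tau/(\tau-1)}$ yield

$$P^\star\le\big(V-\tau f(u)\big)+\alpha(\tau-1)f(u)\le\alpha\big(V-f(u)\big).\qquad∎$$

**Example 4.3.** No other scaling avoids the loss $\kappa^2$. Take the cost (1) and $f_s=af$ with $a>0$. The first customer pays $2a$ per unit of resource 1, so Algorithm 1 allocates $(1,0)$ and earns $2a-1$. Many customers then offer $2aK$ per unit of resource 2. The algorithm gives them nothing, while serving only them earns $a^2K^2$. Since $2a-1\le a^2$, we get $\mathrm{ALG}\le P^\star/K^2\le P^\star/\kappa(f)^2$.

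## 5 Designing an Algorithm for Quadratic Costs

In this section, $f(u)=u^\top Au$ is regarded as a function on all of $\mathbb R^D$, and $\kappa=\kappa(f)$. We first compare $f$ with a convex family of weighted Euclidean norms. We then build a concave potential from that family and use it to choose the allocations.

### 5.1 The Potential Function

For $y\succeq0$, define $\pi(y)\in[0,1]^D$ by $\pi(y)_d=A_{dd}y_d/[Ay]_d$ if $y_d>0$, and $\pi(y)_d=0$ otherwise. Note that $\pi$ fixes each standard basis vector. Let $\mathcal P$ be the closure of

$$\Big\{p\in\operatorname{conv}\pi(\mathbb R_+^D):\ p\succeq\tfrac1{2D}\mathbf 1\Big\}.$$

This set is compact and convex. For $p\in\mathcal P$, put $\|h\|_p^2=\sum_dA_{dd}h_d^2/p_d$.

**Lemma 5.1.**

1. For every $y\succeq0$ there is a $p\in\mathcal P$ with $\|y\|_p^2\le2f(y)$.
2. For every $h\in\mathbb R^D$ and $p\in\mathcal P$, we have $f(h)\le\kappa\|h\|_p^2$.

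*Proof.* For part 1, take $p=\frac12\pi(y)+\frac1{2D}\mathbf 1$. Then $\|y\|_p^2\le2\sum_dy_d[Ay]_d=2f(y)$.

For part 2, we may assume $h\succeq0$, because $A$ has non-negative entries. By continuity, we may also assume $p=\mathbb E\pi(Y)$ for a finitely supported $Y\succeq0$. Set $H_d=h_d\pi(Y)_d/p_d$. Then $\mathbb EH=h$, and $H$ vanishes outside the support of $Y$. On that support,

$$2H_dH_{d'}\le H_d^2\,Y_{d'}/Y_d+H_{d'}^2\,Y_d/Y_{d'}.$$

It follows that

$$f(H)\le\sum_{d:Y_d>0}H_d^2\frac{[AY]_d}{Y_d}=\sum_d\frac{A_{dd}h_d^2\,\pi(Y)_d}{p_d^2}.$$

The right side has expectation $\|h\|_p^2$, and (3) completes the proof. ∎

Set $\delta=1/\ln(2D)\in(0,1)$ and $\beta=16e\kappa\ln(2D)$, and define

$$F(z,p)=\sum_dA_{dd}z_d^2\,p_d^{\delta-1},\qquad B(u;m,y,p)=f(u+m-y)-\frac\beta4\big(F(m,p)+F(y,p)\big).$$

Since $\frac1{2D}\le p_d\le1$,

$$e^{-1}\|z\|_p^2\le F(z,p)\le\|z\|_p^2.\tag{4}$$

Lemma 5.1(2), (4) and $\beta/(4e)\ge4\kappa$ also give

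$$B(u;m,y,p)\le2\kappa\|u-y\|_p^2-2\kappa\|m\|_p^2.\tag{5}$$

**Lemma 5.2.** For fixed $u$, the function $B$ is jointly concave in $(m,y,p)\in\mathbb R^D\times\mathbb R^D\times\mathcal P$.

*Proof.* Let $\theta=1-\delta$. For scalars $z$ and $p>0$, consider the second derivative of $z^2p^{-\theta}$ in a direction $(h,k)$. With $\zeta=zk/p$, it equals

$$p^{-\theta}\big(2h^2-4\theta h\zeta+\theta(1+\theta)\zeta^2\big)\ \ge\ \frac{2(1-\theta)}{1+\theta}\,p^{-\theta}h^2\ \ge\ \delta\,p^{-\theta}h^2,$$

where the first inequality comes from minimizing over $\zeta$. By (4), the second derivative of $\frac\beta4F$ in a vector direction $(h,k)$ is therefore at least $\frac{\beta\delta}{4e}\|h\|_p^2=4\kappa\|h\|_p^2$.

Now move $(m,y,p)$ in a direction $(h,h',k)$. The second derivative of $f(u+m-y)$ is

$$2f(h-h')\le2\kappa\|h-h'\|_p^2\le4\kappa\|h\|_p^2+4\kappa\|h'\|_p^2.$$

So the second derivative of $B$ is non-positive. ∎

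### 5.2 The Algorithm

The algorithm computes virtual bundles $z_1,z_2,\dots\in[0,1]^D$ and allocates a $1/\beta$ fraction of each. Given $z_1,\dots,z_{t-1}$ and a trial bundle $z\in[0,1]^D$, define

$$G_t^z(m,y_1,\dots,y_t,p)=\beta\sum_{i\le t}v_i(y_i)+B\Big(\sum_{i<t}z_i+z;\ m,\ \sum_{i\le t}y_i,\ p\Big)$$

for $m\in\mathbb R^D$, $y_i\in[0,1]^D$ and $p\in\mathcal P$. One may read $y_i$ as the current estimate of the offline bundle of customer $i$, and $m$ as an estimate of the final offline total. The algorithm makes its virtual bundle agree with its estimate for the current customer.

> **Algorithm 2.** When $v_t$ arrives, find $z_t\in[0,1]^D$ such that $G_t^{z_t}$ has a maximizer with $y_t=z_t$. Allocate $x_t=z_t/\beta$.

**Lemma 5.3.** Such a $z_t$ always exists.

*Proof.* The function $G_t^z$ is jointly continuous in $z$ and its arguments. It is non-negative when $m$ and all the $y_i$ vanish. By (5), it is negative whenever $m$ is outside a ball that does not depend on $z$. Hence its maximizers exist and lie in a fixed compact set. By Lemma 5.2 and concavity of the $v_i$, they form a convex set.

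Map $z$ to the set of $y_t$-components of these maximizers. This map has non-empty convex values, and its graph is closed by continuity and compactness. Kakutani's theorem gives $z_t$. ∎

**Theorem 5.4.** For every quadratic cost $f$, Algorithm 2 is $16e\,\kappa(f)\ln(2D)$-competitive.

*Proof.* We bound the maximum of the potential above by the virtual revenue, and then evaluate the potential at the offline optimum.

Let $\Psi_t=\max G_t^{z_t}$ and $\Psi_0=\max_{m,p}B(0;m,0,p)$. By (5), $\Psi_0\le0$. Take a maximizer at time $t$ with $y_t=z_t$, and delete both $y_t$ and $z_t$. The argument of $f$ does not change, and $F(\sum_iy_i,p)$ does not increase. Therefore $\Psi_t\le\Psi_{t-1}+\beta v_t(z_t)$, and

$$\Psi_T\le\beta\sum_tv_t(z_t).$$

Let $x_1^\star,\dots,x_T^\star$ be optimal for (P), with sum $y^\star$. Evaluate $G_T^{z_T}$ at $y_t=x_t^\star$, $m=y^\star$ and the $p$ that Lemma 5.1(1) provides for $y^\star$. By (4), $F(y^\star,p)\le2f(y^\star)$, so

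$$\Psi_T\ge\beta\sum_tv_t(x_t^\star)+f\Big(\sum_tz_t\Big)-\beta f(y^\star)=\beta P^\star+f\Big(\sum_tz_t\Big).$$

Concavity and $v_t(0)=0$ give $v_t(z_t/\beta)\ge v_t(z_t)/\beta$. Combining these bounds,

$$\mathrm{ALG}\ge\frac1{\beta^2}\Big(\beta\sum_tv_t(z_t)-f\Big(\sum_tz_t\Big)\Big)\ge\frac{P^\star}\beta.\qquad∎$$

## 6 Lower Bounds

### 6.1 Every Quadratic Cost

A deterministic algorithm can be stalled by customers who offer exactly its current marginal cost.

**Lemma 6.1.** Let $f$ be quadratic. Suppose that a deterministic $\alpha$-competitive algorithm has revenue $V$ and total allocation $u$ after some sequence of customers. Then $(y^\top\nabla f(u))^2\le4\alpha V$ for every $y\succeq0$ with $f(y)=1$.

*Proof.* Append customers with payment $x\mapsto\nabla f(u)^\top x$. By (2), the algorithm's profit remains at most $V$. With enough such customers, the offline seller can serve only them, with total bundle $\sigma y$ for $\sigma=\frac12y^\top\nabla f(u)$. This earns $\sigma^2$, so $\sigma^2\le\alpha V$. ∎

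**Theorem 6.2.** Every quadratic cost satisfies $\alpha_{\rm det}(f)\ge\kappa(f)/2$.

*Proof.* Let $L$ be the maximum of $y^\top Aw/\sqrt{f(y)f(w)}$ over non-zero $y,w\succeq0$. For independent copies $U,U'$,

$$f(\mathbb EU)=\mathbb E[U^\top AU']\le L\big(\mathbb E\sqrt{f(U)}\big)^2\le L\,\mathbb Ef(U),$$

so $\kappa(f)\le L$. Scale a maximizing pair so that $f(y)=1$ and $w\in[0,1]^D$.

Fix an $\alpha$-competitive algorithm and $0<\varepsilon<1/(2\alpha)$. Let $J$ be the support of $w$, and set

$$\psi(x)=-\eta\ln\Big(\frac1{|J|}\sum_{d\in J}e^{-x_d/(\eta w_d)}\Big).$$

This function satisfies Assumption 3.1 and has $\psi(w)=1$. For small $\eta>0$, it is at most $\min_{d\in J}x_d/w_d+\varepsilon$.

Send one customer with payment $2f(w)\psi$. Then $P^\star\ge f(w)$, so the algorithm's revenue is $V=rf(w)$ for some $r\ge1/\alpha$. Its allocation satisfies

$$u\succeq(r/2-\varepsilon)w\succeq\tfrac r2(1-2\varepsilon\alpha)w.$$

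Lemma 6.1 gives $r^2(1-2\varepsilon\alpha)^2L^2\le4\alpha r$. Since $r\ge1/\alpha$, we get $(1-2\varepsilon\alpha)L\le2\alpha$. Let $\varepsilon\to0$. ∎

### 6.2 The Logarithm Is Necessary

We now construct a cost that makes the seller guess $n$ bits with each allocation, one for each dyadic time scale. A wrong guess conflicts with the allocations made after that bit is revealed, so an online algorithm pays at all $n$ scales. The main work is to show that the convexity gap does not also accumulate over the scales.

**The cost.** Fix an integer $n\ge4$ and a real $K\ge n$. There are $D=4^n$ resources $(t,b)$, with $t,b\in\{0,1\}^n$. The *address* of $(t,b)$ is the word in $\{*,0,1\}^n$ whose $i$-th letter is $*$ if $t_i=0$ and $b_i$ if $t_i=1$.

For $u\succeq0$ and a word $\nu$ of length $|\nu|\le n$, let $u_\nu$ be the mass of $u$ on resources whose address begins with $\nu$. If $|\nu|<n$, split this mass as $u_\nu=u_\nu^0+u_\nu^1$ according to the bit $b_{|\nu|+1}$. Then

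$$u_\nu=u_{\nu*}+u_{\nu0}+u_{\nu1},\qquad u_{\nu0}\le u_\nu^0,\qquad u_{\nu1}\le u_\nu^1.$$

Define

$$N_j(u)=2^j\sum_{|\nu|=j}u_\nu^2,\qquad C(u)=\sum_{|\nu|<n}2^{|\nu|}u_\nu^0u_\nu^1,\qquad f=N_n+KC.\tag{6}$$

This $f$ is quadratic and satisfies Assumption 3.2.

Let $\Delta_\nu(u)=u_{\nu*}-u_{\nu0}-u_{\nu1}$. Expanding the squares shows that

$$N_{j+1}(u)-N_j(u)=2^j\sum_{|\nu|=j}\big(\Delta_\nu(u)^2-4u_{\nu0}u_{\nu1}\big).\tag{7}$$

Summing (7) and using $K\ge4$, we obtain, for every $j$,

$$N_j(u)+\sum_{j\le|\nu|<n}2^{|\nu|}\Delta_\nu(u)^2\le N_n(u)+4C(u)\le f(u).\tag{8}$$

**The convexity gap.** Fix $u,w\succeq0$, and write

$$s_\nu=u_\nu+w_\nu,\qquad g_\nu=\sqrt{u_\nu w_\nu},\qquad q_\nu=u_\nu^0w_\nu^1+u_\nu^1w_\nu^0.$$

Then $w^\top\nabla C(u)=\sum_{|\nu|<n}2^{|\nu|}q_\nu$. The next lemma bounds $q_\nu$ by a telescoping term plus terms that $f$ controls.

**Lemma 6.3.** For every word $\nu$ with $|\nu|<n$,

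$$q_\nu\le8\Big(s_\nu g_\nu-2\sum_{c\in\{*,0,1\}}s_{\nu c}g_{\nu c}\Big)+\frac{29}4\Delta_\nu(u+w)^2+8\Big(u_\nu\sqrt{w_\nu^0w_\nu^1}+w_\nu\sqrt{u_\nu^0u_\nu^1}\Big).$$

*Proof.* Abbreviate $s=s_\nu$, $g=g_\nu$, $q=q_\nu$ and $\Delta=\Delta_\nu(u+w)$. Set

$$\gamma=g_{\nu0}+g_{\nu1},\qquad h=g-g_{\nu*}-\gamma.$$

We have $2g\le s$ and $q\le g^2$. The Cauchy–Schwarz inequality gives $h\ge0$ and $\gamma^2\le(u_{\nu0}+u_{\nu1})(w_{\nu0}+w_{\nu1})$. The latter implies

$$2(g_{\nu*}^2+\gamma^2)\le u_\nu w_\nu+\Delta_\nu(u)\Delta_\nu(w)\le g^2+\Delta^2/4.\tag{9}$$

We first bound the telescoping term from below. By (9),

$$(g_{\nu*}-\gamma)^2=2(g_{\nu*}^2+\gamma^2)-(g-h)^2\le2gh+\Delta^2/4\le sh+\Delta^2/4.$$

Consequently,

$$sg-2\sum_cs_{\nu c}g_{\nu c}\overset{\rm(a)}\ge sh-\Delta\,(g_{\nu*}-\gamma)\overset{\rm(b)}\ge\tfrac12sh-\tfrac58\Delta^2.\tag{10}$$

Step (a) uses $2s_{\nu*}=s+\Delta$ and $2s_{\nu0},\,2s_{\nu1}\le s-\Delta$. Step (b) uses $\Delta(g_{\nu*}-\gamma)\le\frac12\Delta^2+\frac12(g_{\nu*}-\gamma)^2$ and the preceding bound.

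Next we bound $q$. By (9), $g_{\nu*}\le(g+|\Delta|/2)/\sqrt2\le\frac34g+\frac38|\Delta|$. Substituting this in $g=h+\gamma+g_{\nu*}$ gives $g\le4h+4\gamma+\frac32|\Delta|$. Since $\sqrt q\le g\le s/2$,

$$q\le g\sqrt q\le2sh+4\gamma\sqrt q+\tfrac32|\Delta|\sqrt q\le2sh+4\gamma\sqrt q+\tfrac12q+\tfrac98\Delta^2.$$

Thus

$$q\le4sh+\tfrac94\Delta^2+8\gamma\sqrt q.\tag{11}$$

Finally,

$$\gamma\sqrt q\le\Big(\sqrt{u_\nu^0w_\nu^0}+\sqrt{u_\nu^1w_\nu^1}\Big)\Big(\sqrt{u_\nu^0w_\nu^1}+\sqrt{u_\nu^1w_\nu^0}\Big)=u_\nu\sqrt{w_\nu^0w_\nu^1}+w_\nu\sqrt{u_\nu^0u_\nu^1}.$$

Insert this bound and the bound on $sh$ from (10) into (11). ∎

**Lemma 6.4.** The cost (6) has $\kappa(f)\le24K$.

*Proof.* Multiply the inequality of Lemma 6.3 by $2^{|\nu|}$ and sum over $|\nu|<n$.

The first terms telescope to at most $8s_\emptyset g_\emptyset\le4N_0(u+w)$. Let $Q=N_0+\sum_{|\nu|<n}2^{|\nu|}\Delta_\nu^2$. This is a sum of squares of linear forms, and $Q\le f$ on $\mathbb R_+^D$ by (8). The first two terms therefore contribute at most

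$$\tfrac{29}4Q(u+w)\le\tfrac{29}2\big(f(u)+f(w)\big).$$

For the third term, use $u_\nu\sqrt{w_\nu^0w_\nu^1}\le\frac1{2n}u_\nu^2+\frac n2w_\nu^0w_\nu^1$ and the symmetric inequality. We have $\sum_{j<n}N_j\le nf$ by (8), and $nC\le f$ because $K\ge n$. So the third term contributes at most $8(f(u)+f(w))$. Altogether,

$$w^\top\nabla C(u)\le23\big(f(u)+f(w)\big).$$

For independent copies $U,U'$, it follows that $C(\mathbb EU)=\frac12\mathbb E[U'^\top\nabla C(U)]\le23\,\mathbb Ef(U)$. Since $N_n$ is convex, $N_n(\mathbb EU)\le\mathbb Ef(U)$. By (3), $\kappa(f)\le1+23K\le24K$. ∎

**Theorem 6.5.** For $n\ge4$ and $K\ge n$, the quadratic cost (6) on $4^n$ resources has gap at most $24K$, and

$$\alpha_{\rm det}(f)\ge\frac{Kn}{23},\qquad\alpha_{\rm rand}(f)\ge\frac12\min\Big\{\frac{Kn}{256},\ \Big(\frac{37}{36}\Big)^{n/2}\Big\}.$$

*Proof.* The bound on the gap is Lemma 6.4. We describe a family of instances, bound the offline optimum, and then treat the two kinds of algorithm.

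*The instances.* Choose a hidden bit $\xi_I$ for each binary word $I$ of length less than $n$. Call $(t,b)$ *eligible* if $b_i=\xi_{t_1\cdots t_{i-1}}$ whenever $t_i=1$. Call it *correct* if this equality holds for every $i$.

There is one customer for each $t\in\{0,1\}^n$ with at least $n/2$ zeros, and the customers arrive in lexicographic order. Customer $t$ pays one per unit of every eligible resource $(t,b)$, and nothing for other resources. The bit $\xi_I$ affects only customers with prefix $I1$, and these arrive after all customers with prefix $I0$.

The addresses of all eligible resources $(t,b)$ in which $t$ has prefix $I$ begin with the same word $\nu(I)$ of length $|I|$. Distinct words $I$ give distinct words $\nu(I)$.

*The offline optimum.* Let $y$ put mass $2^{-n}$ on each of the $2^n$ correct resources. Then $C(y)=0$ and $f(y)=1$. A fraction $\phi\ge\frac12$ of the words $t$ are customers. Giving each customer its coordinate of $y/2$ earns $\phi/2-\phi/4$. Hence $P^\star\ge\frac18$.

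*The online allocation.* Let $u$ be the part of the algorithm's allocation that customers pay for, and let $S=u_\emptyset$ be its revenue. The full allocation $\hat u$ satisfies $\hat u\succeq u$. Let $m_I$ be the mass of $u$ given to customers with prefix $I$. Let $W_I$ be the part of $m_{I0}$ on resources with $b_{|I|+1}\ne\xi_I$. Then

$$u_{\nu(I)}=m_I,\qquad u_{\nu(I)}^{1-\xi_I}=W_I,\qquad u_{\nu(I)}^{\xi_I}\ge m_{I1},\tag{12}$$

and $u_\nu=0$ for every word $\nu$ that is not of the form $\nu(I)$.

*Deterministic algorithms.* After the customers with prefix $I0$ have been served, choose $\xi_I$ so that $W_I\ge m_{I0}/2$. We have $y_{\nu(I)}^{\xi_I}=2^{-|I|}$ and $y_{\nu(I)}^{1-\xi_I}=0$, so

$$y^\top\nabla f(\hat u)\ge K\,y^\top\nabla C(u)=K\sum_IW_I\ge\frac K2\sum_Im_{I0}\ge\frac{Kn}4S.$$

The last step holds because every customer has at least $n/2$ zeros. If the algorithm is $\alpha$-competitive, then $S\ge1/(8\alpha)$, and Lemma 6.1 gives $K^2n^2S\le64\alpha$. Hence $\alpha^2\ge K^2n^2/512$, and $\alpha\ge Kn/23$.

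*Randomized algorithms.* Choose the hidden bits independently and uniformly. Fix $I$, and condition on the algorithm's coins and on all bits other than $\xi_I$. This determines the allocations to customers with prefix $I0$. The event $\mathcal E=\{W_I\ge m_{I0}/2\}$ then has conditional probability at least $\frac12$.

Put $\Delta_I=m_{I0}-m_{I1}$. By (12),

$$u_{\nu(I)}^0u_{\nu(I)}^1\ge\tfrac12\mathbb 1_{\mathcal E}\,m_{I0}m_{I1}\ge\tfrac14\mathbb 1_{\mathcal E}\,m_{I0}^2-\tfrac14\Delta_I^2.$$

Taking expectations and using $m_I^2=(2m_{I0}-\Delta_I)^2\le8m_{I0}^2+2\Delta_I^2$, we obtain

$$\mathbb E\big[u_{\nu(I)}^0u_{\nu(I)}^1\big]\ge\tfrac1{64}\,\mathbb E\big[m_I^2-18\Delta_I^2\big].$$

Let $a_j=\mathbb EN_j(u)$, so that $a_0=\mathbb ES^2$. For this $u$, every product $u_{\nu0}u_{\nu1}$ vanishes, and (7) gives

$$a_{j+1}-a_j=2^j\sum_{|I|=j}\mathbb E\Delta_I^2\ge0.$$

The words of length $j$ therefore contribute at least $\frac1{64}\big(a_j-18(a_{j+1}-a_j)\big)$ to $\mathbb EC(u)$. So for each $j<n$, either $a_{j+1}\ge\frac{37}{36}a_j$, or this contribution is at least $a_0/128$. One of these alternatives holds for at least $n/2$ values of $j$. Hence

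$$\mathbb Ef(\hat u)\ge a_n+K\,\mathbb EC(u)\ge\mu\,\mathbb ES^2,\qquad\mu=\min\{Kn/256,\ (37/36)^{n/2}\}.$$

It follows that $\mathbb E[\mathrm{ALG}]\le\mathbb E[S-\mu S^2]\le1/(4\mu)$. Since $P^\star\ge\frac18$ on every instance, $\alpha_{\rm rand}(f)\ge\mu/2$. ∎

**Corollary 6.6.** Let $\kappa\ge1$ and $D\ge2$. The supremum of $\alpha_{\rm det}(f)$ over quadratic costs with at most $D$ resources and gap at most $\kappa$ is

$$\Theta\big(\kappa\min\{\kappa,\log D\}\big),$$

with absolute constants. If $D\ge\kappa^{110}$, the same holds for $\alpha_{\rm rand}$.

*Proof.* The upper bound follows from Theorems 4.2 and 5.4. The lower bound is trivial for $\kappa<96$. For $D<256$, the deterministic lower bound follows from Theorem 6.2 applied to (1) with $K=2\kappa-1$.

Otherwise, apply Theorem 6.5 with $K=\kappa/24$ and $n=\lfloor\min\{K,\log_4D\}\rfloor$. For the randomized claim, we must check that $(37/36)^{n/2}=\Omega(Kn)$. This is clear if $n=\lfloor K\rfloor$. If $n=\lfloor\log_4D\rfloor$, the left side is $\Omega(D^{0.0098})$, while $Kn=O(D^{1/110}\log D)$. ∎

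### 6.3 Polynomials of Any Degree

When the number of resources is unrestricted, a simpler construction matches the exponent in Theorem 4.2.

**Theorem 6.7.** For every integer $\tau\ge2$ and every $\kappa\ge\tau$, there are a dimension $D$ and a cost $f$ of degree $\tau$ satisfying Assumption 3.2 such that

$$\kappa(f)\le\kappa\qquad\text{and}\qquad\alpha_{\rm rand}(f)\ge\Big(\frac\kappa{3\tau}\Big)^{\tau/(\tau-1)}.$$

*Proof.* Let $R=\kappa/\tau\ge1$ and $n=\lceil R^{\tau/(\tau-1)}\rceil$. The resources are the non-empty binary words of length at most $n$. A *chain* is a set of words that is totally ordered by the prefix relation. Let $\Gamma(u)$ be the sum of $u_{d_1}\cdots u_{d_\tau}$ over all ordered tuples, with repetition allowed, whose entries form a chain. Define

$$f(u)=s(u)^\tau+R^\tau\Gamma(u),\qquad s(u)=\mathbf 1^\top u.$$

We first bound the gap. Let $\omega(u)$ be the largest mass of a chain, which is a convex function of $u$. Then

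$$\omega^\tau\le\Gamma\le\tau s\,\omega^{\tau-1}.$$

For the upper bound, choose the position and the value of a longest entry of the tuple. All the other entries are prefixes of it. The function $g=s^\tau+(R\omega)^\tau$ is convex, and the AM–GM inequality gives

$$g\le f\le s^\tau+R\big(s^\tau+(\tau-1)(R\omega)^\tau\big)\le\tau R\,g.$$

Hence $\kappa(f)\le\kappa$.

Now draw $\xi\in\{0,1\}^n$ uniformly. Customer $t=1,\dots,n$ pays one per unit of the two resources $\xi_1\cdots\xi_{t-1}0$ and $\xi_1\cdots\xi_{t-1}1$. Write

$$M(c)=\max_{S\ge0}(S-cS^\tau)=M(1)\,c^{-1/(\tau-1)}.$$

Offline, give each customer $S/n$ units of the resource in its pair that is not a prefix of $\xi$. No two of these words are comparable, so the cost is $S^\tau+R^\tau S^\tau/n^{\tau-1}\le2S^\tau$. The maximizer in $M(2)$ is at most one, so this allocation is feasible and $P^\star\ge M(2)$.

Online, let $S$ be the revenue, and let $Z$ be the part of it that comes from prefixes of $\xi$. The bit $\xi_t$ is independent of the allocation to customer $t$, so $\mathbb EZ=\mathbb ES/2$. The prefixes of $\xi$ form a chain, so the cost is at least $(RZ)^\tau$. By Jensen's inequality,

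$$\mathbb E[\mathrm{ALG}]\le\mathbb ES-(R/2)^\tau(\mathbb ES)^\tau\le M\big((R/2)^\tau\big).$$

Therefore $\alpha_{\rm rand}(f)\ge\big((R/2)^\tau/2\big)^{1/(\tau-1)}\ge(R/3)^{\tau/(\tau-1)}$. ∎

## 7 Related Work

**Convex procurement costs.** The guarantees of [BGMS11, HK19, CHK15, ABC+16, RSRF20] all assume convex costs. So does the recent description of optimal pricing rules for separable costs by Sang, Sun and Tan [SST26]. Theorem 4.2 is a direct adaptation of the analysis in [RSRF20], whose constant is better when $\kappa=1$. Our main contributions are the algorithm of Section 5 and the lower bounds of Section 6.

**Non-convex objectives.** Thang [Tha17] analyzes online cost minimization and covering with non-convex costs through smoothness parameters, and Lemma 4.1 is an inequality of that kind. Sadeghi, Eghbali and Fazel [SEF19] maximize non-concave DR-submodular rewards under budgets. We are not aware of earlier bounds for (P) in terms of the distance of the cost from convexity.

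**Posterior matching and potentials.** Algorithm 2 is motivated by the posterior matching rule of Kesselheim, Molinaro, Patton and Singla [KMPS26], which plays the conditional expectation of the offline solution under a prior. We replace the prior by a concave potential, in the spirit of the Burkholder method of Foster, Rakhlin and Sridharan [FRS18], a direction that [KMPS26] points to. The fixed-point step resembles defensive forecasting [VTS05], and it lets the algorithm be deterministic although the profit is not concave. Lemma 5.1 uses the classical Schur test. The exponent $\delta$ plays the same role as in the usual smoothing of the $\ell_1$ norm [NY83].

**Lower bounds on trees.** Adversaries that reveal a random path in a tree, as in Theorem 6.7, are standard in online load balancing [ANR95]. Bartal, Fiat and Leonardi [BFL96] proved strong lower bounds for online independent set in a known graph. The additional difficulty here is to encode the conflicts in a cost whose convexity gap is small. The telescoping argument in Lemmas 6.3 and 6.4 follows the Bellman function method of dyadic harmonic analysis [NTV99].

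## 8 Conclusion & Future Directions

Under Assumption 3.2 and for fixed degree, the primal-dual algorithm of Ray et al. has the best possible dimension-free dependence on the convexity gap. For quadratic costs it can be improved when $\log D=o(\kappa)$, and the optimal deterministic ratio is $\Theta(\kappa\min\{\kappa,\log D\})$.

Several questions remain open. We have not determined the dependence on $D$ for degree three and above, or the randomized ratio for quadratic costs when $D<\kappa^{110}$. We also do not know whether the ratio $O(\kappa\log D)$ can be achieved in polynomial time, or by Algorithm 1 with a suitably designed surrogate.
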